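\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Indistinguishability Without Outcomes:\\ How Many Subsets Does It Take?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{alur} measure the value of human judgment within \emph{$\alpha$-indistinguishable} subsets of inputs, on which every feasible predictor has covariance at most $\alpha$ with the outcome. Some of their constructions find such subsets without looking at the outcome. We determine how far this outcome-blind approach extends, for every class of binary predictors, when the input distribution is known and the error parameters are small. Suppose the partition may be random and may fail on an expected fraction $\eta$ of inputs. Then boundedly many subsets suffice exactly when the VC dimension is finite. In the worst case over input distributions, the number required is $\exp(\Theta(r/(\eta\alpha^2)))$, up to a class-dependent polynomial factor. Here $r$ is a combinatorial dimension of the class, and the constants in the exponent are universal. For halfspaces and depth-three regression trees in $\R^d$ the answer is $\exp(\Theta(d/(\eta\alpha^2)))$. If every subset must be indistinguishable, as in the original definition, outcome-blind partitions of bounded size exist exactly when the Littlestone dimension is finite. Every other binary class requires $\Omega(\alpha^{-4})$ labeled examples, under any finite limit on the number of subsets.
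\end{abstract}

\section{Introduction}\label{sec:intro}

Algorithmic indistinguishability has a curious feature. It is defined in terms of an outcome: a group of patients is indistinguishable if no feasible algorithm can tell which of them will fare badly. Yet several of the ways that \citet{alur} give for finding such groups never consult the outcome. Patients with identical records form such a group, as do patients who receive nearly the same score from every feasible model. When the models are Lipschitz, any small neighborhood of the input space will do.

Groups of this kind are attractive for auditing an expert. They can be fixed before follow-up data are collected, as \citet{rubin} recommends for observational studies, and they need not be rebuilt when the outcome is redefined. However, these constructions do not cover hyperplane classifiers or regression trees on continuous features. For trees, \citet{alur} instead run a boosting algorithm on labeled data. This leads us to ask:

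\begin{center}
\emph{Which model classes admit indistinguishable subsets chosen without outcomes,\\ and how many subsets are needed?}
\end{center}

\subsection{Case study: triage from a single measurement}

Suppose each patient is described by one measurement $X$, uniform on $[0,1]$, and the feasible algorithms compare $X$ to a threshold. We would like to group patients so that any sizable covariance between a physician's decision and the outcome $Y$ within a group shows that the physician is doing more than applying a threshold.

\textbf{Fixed groups.} No fixed finite grouping works for every outcome. Let $Y=1$ for the patients above the median of their own group, and $Y=0$ for the others. In each group a threshold then has covariance $1/4$ with $Y$, which is the largest value possible.

\textbf{Groups of random width.} Now fix an arbitrary, unknown outcome. Draw $t$ uniformly from $\{1,\dots,T\}$ and cut $[0,1]$ into $2^t$ equal intervals. A threshold is informative within these intervals only if risk varies at a scale near $2^{-t}$. The variations at different scales are orthogonal, and their variances sum to at most $1/4$. At most scales there is therefore little to find. With $T$ of order $1/(\eta\alpha^2)$, all but an expected $\eta$ fraction of patients land in a group where every threshold has covariance at most $\alpha$ with $Y$.

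This looks wasteful. It uses exponentially many groups, whereas $\lceil 1/(4\alpha)\rceil$ approximate level sets of $\E[Y\mid X]$ would suffice if the outcome were known. It also leaves some groups without a guarantee. We show that neither defect can be removed, even if the groups are arbitrary sets.

\subsection{Contributions}

Our main result, Theorem~\ref{thm:main}, gives matching upper and lower bounds on the logarithm of the size of outcome-blind partitions for each class of binary predictors. The bounds match up to a universal factor and a lower-order term. They are governed by the number of independent distinctions that the class can keep making as the input space is subdivided, which we call its \emph{branching dimension}. Theorem~\ref{thm:every} treats the definition of \citet{alur}, which allows no exceptional subsets. Together they give the following classification for small $\alpha$ and $\eta$.

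\begin{center}
\begin{tabular}{lll}
\hline
Binary class & All but $\eta$ of the inputs & Every subset\\
\hline
Finite Littlestone dimension & $\mathrm{poly}(1/\alpha)$ subsets & $\mathrm{poly}(1/\alpha)$ subsets\\
Infinite Littlestone, finite VC & $\exp(\Theta(1/(\eta\alpha^2)))$ subsets & no finite bound\\
Infinite VC dimension & no finite bound & no finite bound\\
\hline
\end{tabular}
\end{center}

The first row follows from an argument of \citet{ms}, and our contribution lies in the other two. The lower bounds also apply to the covariance test for expertise itself: on any subset which is not indistinguishable, an ``expert'' who copies a feasible predictor passes that test (Lemma~\ref{lem:audit}).

\section{Related work}\label{sec:related}

\textbf{Indistinguishability and multicalibration.} The framework we study is due to \citet{alur,alur2}. It builds on multicalibration \citep{hkrr} and multicalibrated partitions \citep{omni}. The outcome-blind constructions that we extend are Lemma E.1 and Corollaries E.2--E.3 of \citet{alur}.

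\citet{collina} show that learning a multicalibrated \emph{predictor} to average error $\alpha$ takes $\widetilde\Theta(\alpha^{-3})$ samples; see also \citet{noarov} and \citet{okoroafor}. Lower bounds for predictors do not transfer to partitions with many subsets, because a partition need not estimate anything. Indeed, Theorem~\ref{thm:main} obtains an average guarantee with no labels. Our $\alpha^{-4}$ bound concerns the stricter requirement on every subset. Its proof borrows the use of a staircase of conditional means from \citet{collina}.

\textbf{Random scales.} The closest earlier results concern sequences. \citet{drucker} and \citet{qv} predict the average of an arbitrary bounded sequence over a window of random length. The local repetition lemma of \citet{fkt} says that a string looks nearly constant at most scales, and a number of scales proportional to $1/(\eta\alpha^2)$ already appears there. The positive half of our case study is essentially their argument, and random walks indexed by a tree appear in the lower bounds of this literature. That work concerns contiguous windows on a line. Here the class is arbitrary, the lower bound must hold against arbitrary subsets, and the coefficient of $1/(\eta\alpha^2)$ must be identified.

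\textbf{Combinatorial partitions and dimensions.} For classes of finite Littlestone dimension, \citet{ms} construct sets on which every predictor is nearly constant; see \citet{cj} for recent bounds. For VC classes, each predictor can be made nearly constant on \emph{most} parts of a partition. We prove the version of this that we need by the reweighting method of \citet{cw} and \citet{matousek}. The trees defining the branching dimension are those of the op-ranks of \citet{gh}, applied to a single class. They are dual to the trees used by \citet{bousquet} to study learning curves. Finally, \citet{abm} prove a gap between needing no examples and needing many, also governed by the Littlestone dimension, for public data in private learning.

\section{Methodology and preliminaries}\label{sec:prelim}

\textbf{Notation.} The input $X\in\cX$ has distribution $P$. An \emph{outcome} is a random variable $Y\in[0,1]$ with an arbitrary conditional distribution given $X$. Unless stated otherwise, $\cF$ is a nonempty class of measurable functions $\cX\to\{0,1\}$. We write $P_S,\E_S,\Var_S,\Cov_S$ for quantities conditional on $X\in S$, and abbreviate $f(X)$ to $f$. The letters $c,C$ denote positive absolute constants, and $C_\cF$ denotes a constant depending only on $\cF$. Their values may change between occurrences.

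\begin{definition}[\citealp{alur}]
A set $S$ is \emph{$\alpha$-indistinguishable} if $|\Cov_S(f,Y)|\le\alpha$ for all $f\in\cF$. A partition is \emph{$\alpha$-multicalibrated} if all of its subsets are $\alpha$-indistinguishable.
\end{definition}

We count null sets as indistinguishable, and say that a set \emph{fails} if it is not $\alpha$-indistinguishable.

\textbf{Outcome-blind partitions.} We allow the partition to depend on $P$, which corresponds to unlimited unlabeled data. It may also depend, jointly measurably, on a random seed that is independent of $(X,Y)$.

\begin{definition}[Outcome-blind partition number]
$K_\cF(\alpha,\eta)$ is the least $K$ with the following property. For every $P$ there is a random partition $\Pi$ into at most $K$ subsets such that, for every outcome $Y$,
\[
\E_\Pi\Big[\sum_{S\in\Pi:\ S\text{ fails}}P(S)\Big]\le\eta .
\]
If there is no such $K$, then $K_\cF(\alpha,\eta)=\infty$.
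\end{definition}

The guarantees of \citet{alur} are proved one subset at a time. Under such a partition they therefore apply to the subset containing a random input with probability at least $1-\eta$.

\textbf{Distinctions which never run out.} Call $m$ predictors \emph{independent} if they jointly take all $2^m$ possible values. The largest such $m$ is the dual VC dimension $d^*(\cF)$. We need a version of this quantity which persists under repeated subdivision.

\begin{definition}[Branching dimension]
An \emph{$m$-tree} of depth $D$ is a complete $2^m$-ary tree of depth $D$, labeled as follows. Each leaf carries a point of $\cX$. Each internal node $v$ carries predictors $f_{v,1},\dots,f_{v,m}\in\cF$, and its children are indexed by $\{0,1\}^m$. Every point $x$ below the child $\sigma$ of $v$ must satisfy $(f_{v,1}(x),\dots,f_{v,m}(x))=\sigma$. The \emph{branching dimension} $r(\cF)$ is the supremum of the $m\ge1$ for which $m$-trees of every depth exist, or $0$ if there is no such $m$.
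\end{definition}

For example, decision stumps on $d$ real features and $k$ binary features have $d^*=d+k$ but $r=d$. Repeatedly bisecting all the real features gives $d$-trees of every depth. On the other hand, each internal node of a $(d+1)$-tree must use a binary feature, which cannot be used again below it. The triage study of \citet{alur} has four numerical measurements and five indicators, so stumps on its undiscretized features have $r=4$.

\begin{lemma}\label{lem:dim}
We have $r(\cF)\le d^*(\cF)$. Moreover, $r(\cF)<\infty$ if and only if $\cF$ has finite VC dimension, and $r(\cF)=0$ if and only if $\cF$ has finite Littlestone dimension.
\end{lemma}

\textbf{Constructing the partition.} Call a partition of $S$ \emph{$\theta$-homogeneous} if its parts $A$ satisfy
\[
\sum_A P_S(A)\,\Var_A(f)\le\theta\qquad\text{for every } f\in\cF .
\]
This condition does not involve $Y$. It also does not imply indistinguishability, since each part may be split evenly by a different predictor. Algorithm~\ref{alg:blind} applies it recursively and stops at a random level. Most rounds are coarse and only a few are precise, which keeps the average cost of a round bounded.

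\begin{algorithm}[h]
\caption{An outcome-blind partition}\label{alg:blind}
\begin{algorithmic}[1]
\State \textbf{Inputs:} a class $\cF$, an input distribution $P$ and a number of levels $T$
\State $\Pi_0\gets\{\cX\}$
\For{$t=1$ to $T$}
\State $\theta_t\gets16^{-i(t)-1}$, where $2^{i(t)}$ is the largest power of two dividing $t$
\State form $\Pi_t$ by taking a $\theta_t$-homogeneous partition of each non-null $S\in\Pi_{t-1}$
\EndFor
\State \textbf{return} $\Pi_t$ for a uniformly random $t\in\{1,\dots,T\}$
\end{algorithmic}
\end{algorithm}

\section{Technical results}\label{sec:results}

We first characterize $K_\cF(\alpha,\eta)$, then specialize to two classes considered by \citet{alur}, and finally turn to guarantees for every subset. All proofs are in the appendices. We have not tried to optimize constants.

\begin{theorem}\label{thm:main}
Let $\cF$ be a binary class, $0<\alpha\le10^{-7}$ and $0<\eta\le1/20$. If $r(\cF)<\infty$, then
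\[
c\,\frac{r(\cF)}{\eta\alpha^2}\ \le\ \ln K_\cF(\alpha,\eta)\ \le\ C\,\frac{r(\cF)}{\eta\alpha^2}+C_\cF\ln\frac1{\eta\alpha},
\]
and also $\ln K_\cF(\alpha,\eta)\le C\,d^*(\cF)/(\eta\alpha^2)$. If $r(\cF)=\infty$, then $K_\cF(\alpha,\eta)=\infty$.
\end{theorem}

Thus every VC class admits outcome-blind partitions of bounded size, including classes for which no subset of positive probability meets the small-variance condition of \citet{alur}. When $r(\cF)\ge1$, no method improves on the exponent of Algorithm~\ref{alg:blind} by more than a universal factor as $\eta\alpha^2\to0$. In particular, the partition number of a binary class is either at most polynomial or exponential in $1/(\eta\alpha^2)$.

\textbf{Hyperplanes and shallow trees.} For these classes the lower-order term disappears, and the lower bound needs no unusual input distribution.

\begin{corollary}\label{cor:natural}
Let $\cF$ be the class of halfspaces in $\R^d$, or the class of $[0,1]$-valued regression trees on $\R^d$ with axis-aligned splits and depth at most three. For $0<\alpha\le10^{-7}$ and $0<\eta\le1/20$,
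\[
c\,\frac{d}{\eta\alpha^2}\le\ln K_\cF(\alpha,\eta)\le C\,\frac{d}{\eta\alpha^2}.
\]
The lower bound holds even when $P$ is uniform on $[0,1]^d$.
\end{corollary}

Equivalently, for fixed $\eta$ and large $K$, the best level of indistinguishability that $K$ outcome-blind subsets can guarantee is of order $\sqrt{d/\log K}$. For Lipschitz predictors on the cube, the nets of \citet{alur} achieve a level which decays as $K^{-1/d}$.

\textbf{Guarantees for every subset.} Theorem~\ref{thm:main} leaves open whether a random partition could be fully multicalibrated with high probability, or whether a few labels could repair the exceptional subsets. The next result rules out both possibilities whenever $r(\cF)\ge1$.

\begin{theorem}\label{thm:every}
Let $\cF$ be a binary class and $0<\alpha\le10^{-7}$.
\begin{enumerate}
\item[(a)] Suppose $\cF$ has finite Littlestone dimension. For every $P$ there is a partition into at most $\alpha^{-C_\cF}$ subsets which is $\alpha$-multicalibrated for all outcomes simultaneously.
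\item[(b)] Suppose $\cF$ has infinite Littlestone dimension. For every $K$ there is a $P$ with the following property. Let a possibly randomized procedure know $P$, observe $n\le c\alpha^{-4}$ independent copies of $(X,Y)$, and return a partition into at most $K$ subsets. Then for some binary outcome, its output is $\alpha$-multicalibrated with probability at most $1/5$.
\end{enumerate}
\end{theorem}

Part (a) is the argument of \citet{ms}, included for completeness. In part (b), the constant $c$ does not depend on $K$. \citet{alur} adopt the pointwise definition for ease of exposition, and the choice makes little difference to their inequalities. It matters a great deal for finding the partition. For halfspaces, enough subsets can replace all of the labels if any fixed $\eta>0$ is tolerated, but no bounded number of subsets brings the cost of the pointwise definition below order $\alpha^{-4}$.

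\textbf{Consequences for testing expertise.} Theorem 4.3 of \citet{alur} gives a test of whether a binary predictor explains an expert's prediction $\hat Y\in[0,1]$. Say that the expert is \emph{explained on $S$} if, for some $f\in\cF$, $Y$ and $\hat Y$ are independent given $f(X)$ and $X\in S$. One might hope that the test stays valid on subsets which are easier to construct than indistinguishable ones. The following elementary fact shows that it does not.

\begin{lemma}\label{lem:audit}
Let $\cF$ be a binary class and $P(S)>0$. Then $S$ is $\alpha$-indistinguishable if and only if $|\Cov_S(Y,\hat Y)|\le\alpha$ for every expert who is explained on $S$.
\end{lemma}

This replaces their threshold $\sqrt{\alpha/2}$ by the best possible threshold $\alpha$. It also shows that $\eta$ is exactly the expected share of the population on which the test can credit an explained expert with expertise.

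\section{Discussion}

The outcome-blind constructions of \citet{alur} extend to every binary class of finite Littlestone dimension, and under the original definition they extend no further. Tolerating some exceptional subsets admits all VC classes, at an exponential price. For trees or hyperplanes on continuous features, a small partition with a worst-case guarantee must be fitted to the outcome it will be used for.

Our results have several limitations. The constants are far from the range relevant to a clinical study. The upper bounds assume that $P$ is known and do not address computation. The lower bounds use outcomes whose conditional means can vary at many scales, so smoothness assumptions on the outcome may avoid them. We do not prove that the exponent $4$ in Theorem~\ref{thm:every} is optimal. Finally, we treat regression trees through their superlevel sets, and leave a classification of general real-valued classes open.

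\appendix

\section{Standard facts and proof of Lemma~\ref{lem:dim}}

An \emph{$\epsilon$-cover} of $\cF$ under $P$ is a subclass $\cF'$ such that each $f\in\cF$ has some $f'\in\cF'$ with $P(f\ne f')\le\epsilon$. The \emph{atoms} of a finite class are the maximal nonempty sets on which all of its members are constant. We use four published facts.

\begin{enumerate}
\item[(F1)] A class of VC dimension $k$ has, under any distribution, an $\epsilon$-cover of size at most $e(k+1)(2e/\epsilon)^k$ \citep{haussler}. Hence for $\epsilon\le1/2$ it has one of size at most $\epsilon^{-7k}$. (If $k=0$, the class has a single member.)
\item[(F2)] The VC dimension $k$ and dual VC dimension $d^*$ of a class are finite together, and then $k<2^{d^*+1}$ \citep{assouad}.
\item[(F3)] Any $N$ members of $\cF$ have at most $(N+1)^{d^*(\cF)}$ atoms (the Sauer--Shelah lemma).
\item[(F4)] $\cF$ has infinite Littlestone dimension if and only if for every $N$ there are points $x_0,\dots,x_N$ and predictors $f_0,\dots,f_N\in\cF$ with $f_i(x_j)=\one[j\ge i]$ (Shelah; see \citealp{hodges} and \citealp{almm}).
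\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:dim}]
The predictors at the root of an $m$-tree are independent, so $r\le d^*$. Given $mD$ independent predictors, using the $j$th block of $m$ of them throughout level $j$ gives an $m$-tree of depth $D$. Thus $d^*=\infty$ implies $r=\infty$, and (F2) gives the second claim.

For $m\ge2$, an $m$-tree contains an $(m-1)$-tree of the same depth: at each node, keep the children on which the last predictor is $0$. So $r=0$ exactly when $1$-trees have bounded depth. By definition, this says that the dual class has finite Littlestone dimension. The condition in (F4) is unchanged when points and predictors are exchanged and their order is reversed, which gives the third claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}: upper bound}

We first construct small homogeneous partitions, and then bound the size and the error of Algorithm~\ref{alg:blind}. Because $z(1-z)$ is $1$-Lipschitz on $[0,1]$, binary functions satisfy
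\begin{equation}\label{eq:lip}
|\Var_A(f)-\Var_A(f')|\le P_A(f\ne f').
\end{equation}

\begin{lemma}\label{lem:reweight}
Let $d^*(\cF)\le m$ for an integer $m\ge1$, and let $0<\theta\le1/7$. Under any $P$, there is a $\theta$-homogeneous partition of $\cX$ with at most $\theta^{-18m}$ parts.
\end{lemma}

\begin{proof}
Put $\epsilon=\theta/7$ and $\tau=\epsilon^{7m+1}$. By (F1) and (F2), there is an $\epsilon$-cover $\cF'$ with $\log_2|\cF'|\le14\cdot2^m/\epsilon$. Hence
\[
\tau\log_2|\cF'|\le\epsilon\,(28\epsilon^6)^m\le\epsilon .
\]
Make each atom of $\cF'$ with mass greater than $\tau$ into its own part. Give each $f\in\cF'$ weight $1$, and repeat the following step while the unused atoms have total mass at least $\epsilon$.

View the atoms as functions on $\cF'$. They form a class of VC dimension at most $m$. Apply (F1) with the normalized weights as the distribution. This divides the unused atoms into at most $\epsilon^{-7m}$ clusters, such that two atoms in one cluster are separated by at most a $2\epsilon$ share of the weight. Some cluster has mass at least $\tau$. As each unused atom has mass at most $\tau$, this cluster contains a union of atoms $A$ with $\tau\le P(A)\le2\tau$. Make $A$ a part, and multiply the weight of each $f$ by $1+\Var_A(f)$.

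The variance $\Var_A(f)$ is half the probability that $f$ separates two independent draws from $P_A$. Its weighted average over $f$ is therefore at most $\epsilon$, and each step multiplies the total weight by at most $1+\epsilon$. There are at most $1/\tau$ steps. Since $2^z\le1+z$ on $[0,1]$, every $f\in\cF'$ satisfies
\[
2^{\sum_A\Var_A(f)}\le|\cF'|(1+\epsilon)^{1/\tau},
\]
where the sum is over the parts created in these steps. It follows that
\[
\sum_AP(A)\Var_A(f)\le2\tau\Big(\log_2|\cF'|+\frac{3\epsilon}{2\tau}\Big)\le5\epsilon .
\]
The remaining atoms form one last part, which contributes at most $\epsilon$. Single atoms contribute nothing. By \eqref{eq:lip}, passing from $\cF'$ to $\cF$ costs another $\epsilon$, for a total of $\theta$. The number of parts is at most $1/\tau+1\le\epsilon^{-9m}\le\theta^{-18m}$.
\end{proof}

To replace $d^*$ by $r=r(\cF)<\infty$, we show that any excess branching uses up a finite resource. For nonempty $S$, let its \emph{rank} $\rho(S)$ be the largest depth of an $(r+1)$-tree whose points all lie in $S$. Rank is monotone under inclusion, and $0\le\rho(S)\le D$, where $D=\rho(\cX)<\infty$.

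\begin{lemma}\label{lem:rank}
Let $P(S)>0$ and $0<\theta\le1/16$. Then $S$ has a $\theta$-homogeneous partition consisting of at most $\theta^{-36r}$ \emph{ordinary} parts and at most $\theta^{-C_\cF}$ further parts, each of the latter having rank less than $\rho(S)$.
\end{lemma}

\begin{proof}
Take the $(\theta/2)$-cover $\cF'$ under $P_S$ given by (F1). By (F3), it divides $S$ into at most $\theta^{-C_\cF}$ atoms. Those of rank less than $\rho(S)$ are the further parts. Let $U$ be the union of the others.

The restriction of $\cF'$ to $U$ has dual VC dimension at most $r$. Otherwise some $r+1$ members of $\cF'$ take every pattern of values on $U$, and each pattern holds throughout an atom of rank $\rho(S)$. Placing these predictors at a root, above trees taken from those atoms, gives an $(r+1)$-tree of depth $\rho(S)+1$ in $S$. This contradicts the definition of rank.

If $r=0$, then $U$ is empty or a single atom. In this case, or if $U$ is null, leave $U$ undivided. Otherwise apply Lemma~\ref{lem:reweight} to $\cF'$ on $U$ under $P_U$, with parameter $\theta/2$. This gives at most $(\theta/2)^{-18r}\le\theta^{-36r}$ ordinary parts. The resulting partition of $S$ is $(\theta/2)$-homogeneous for $\cF'$, and so is $\theta$-homogeneous for $\cF$ by \eqref{eq:lip}.
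\end{proof}

\textbf{The number of subsets.} Run Algorithm~\ref{alg:blind} using Lemma~\ref{lem:rank}, treating an undivided null set as its own ordinary part. We have $\sum_{t\le T}(i(t)+1)\le2T$, and $\theta_t^{-1}\le(2T)^4$ for $t\le T$. A subset in $\Pi_T$ is specified by choosing one part in each round. Each choice which is not ordinary lowers the rank, so there are at most $D$ such choices. Listing their rounds and the parts chosen gives
\begin{equation}\label{eq:size}
|\Pi_T|\le\big(1+T(2T)^{4C_\cF}\big)^D\prod_{t\le T}\theta_t^{-36r}
\le\big(1+T(2T)^{4C_\cF}\big)^D\,16^{72rT}.
\end{equation}
Using Lemma~\ref{lem:reweight} in every round instead gives $|\Pi_T|\le16^{36d^*T}$. (If $d^*=0$, all predictors are constant and one subset suffices.)

\textbf{The error.} For the analysis, continue the construction for all $t\ge1$. Fix any outcome $Y$, and let $\Delta_u=\E[Y\mid\Pi_u]-\E[Y\mid\Pi_{u-1}]$. These martingale differences are orthogonal, so $\sum_{u\ge1}\E\Delta_u^2\le1/4$.

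Fix a non-null $S\in\Pi_t$ and $f\in\cF$. Write $f_u=\E[f\mid\Pi_u]$, and let $\|\cdot\|_S$ be the $L^2(P_S)$ norm. Homogeneity gives $\|f-f_u\|_S^2\le\theta_u$ for every $u>t$, and the left side is nonincreasing in $u$. If $2^i\le j<2^{i+1}$, then some $u\in\{t+1,\dots,t+j\}$ is divisible by $2^i$. For this $u$ we have $\theta_u\le16^{-i-1}\le(j+1)^{-4}$. Therefore
\[
\|f-f_{t+j}\|_S\le(j+1)^{-2}\qquad\text{for all }j\ge0,
\]
where the case $j=0$ is trivial. In particular, $f_u\to f$ in $L^2(P_S)$, and by orthogonality $\|f_{t+j}-f_{t+j-1}\|_S\le\|f-f_{t+j-1}\|_S\le j^{-2}$. Expanding $f-f_t$ into its martingale differences gives
\[
|\Cov_S(f,Y)|=\Big|\sum_{j\ge1}\E_S\big[(f_{t+j}-f_{t+j-1})\Delta_{t+j}\big]\Big|\le\sum_{j\ge1}j^{-2}\|\Delta_{t+j}\|_S .
\]
The right side does not depend on $f$. Applying Cauchy--Schwarz and averaging over $S$ and $t$,
\[
\frac1T\sum_{t=1}^T\sum_{S\in\Pi_t}P(S)\sup_{f\in\cF}\Cov_S(f,Y)^2
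\le\frac{\pi^2}{6T}\sum_{j\ge1}j^{-2}\sum_{t=1}^T\E\Delta_{t+j}^2
\le\frac{(\pi^2/6)^2}{4T}<\frac1T .
\]
By Markov's inequality, the expected mass of failing subsets is at most $1/(T\alpha^2)$. Taking $T=\lceil1/(\eta\alpha^2)\rceil$ in \eqref{eq:size} and in the bound after it proves both upper bounds. \qed

\section{Proof of Theorem~\ref{thm:main}: lower bound}\label{sec:lower}

The proof has three steps. We describe a random outcome which is likely to make a given subset fail. We then extract from $\cF$ a tree whose nodes can be detected by predictors. Finally, we show that the random outcome applies to every subset which is not concentrated on one leaf of this tree.

\subsection{A random outcome}

Fix $P$. A \emph{probe} is a pair $(\varphi,\psi)$ of $\{0,1\}$-valued functions with $\varphi\le\psi$, where $\psi$ agrees almost surely with a member of $\cF$ or with a difference of two members. Any set $S$ with $|\Cov_S(\psi,Y)|>2\alpha$ therefore fails. We say that the probe \emph{fits} a non-null set $S$ if
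\[
P_S(\varphi=1)\,P_S(\psi=0)\ge1/20 .
\]

Take finitely many probes $(\varphi_i,\psi_i)$ with \emph{rates} $q_i\in[0,1]$, and a number $Q\ge1$ such that $\sum_iq_i\varphi_i(x)\le Q$ for all $x$. Set
\[
a=8000\alpha,\qquad\gamma=10a\sqrt Q .
\]
Independently for each $i$, declare probe $i$ \emph{active} with probability $q_i$. Let $\xi_i$ be uniform on $[-a,a]$ if it is active, and $0$ otherwise. Given a fixed function $b$, define
\begin{equation}\label{eq:outcome}
p(x)=b(x)+\mathrm{clip}_{[-\gamma,\gamma]}\Big(\sum_i\xi_i\varphi_i(x)\Big).
\end{equation}
We will choose $b$ so that $p$ always takes values in $[0,1]$. Each realization of $p$ defines a binary outcome with $\E[Y\mid X]=p(X)$.

\begin{lemma}\label{lem:probe}
Fix a finite collection of sets, and let $I$ index the probes which fit at least one of them. Over the draw of $p$, some set in the collection fails with probability at least $0.98\big(1-\prod_{i\in I}(1-q_i)\big)$.
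\end{lemma}

\begin{proof}
Order $I$, and condition on $i$ being its first active member. Let $S$ be a set in the collection which probe $i$ fits. It suffices to show that $S$ fails with conditional probability at least $0.98$.

Under this conditioning, the coefficients remain independent. The coefficient $\xi_i$ is uniform on $[-a,a]$, and each other $\xi_j$ has mean zero and variance at most $q_ja^2/3$. So $W(x)=\sum_{j\ne i}\xi_j\varphi_j(x)$ has mean zero and variance at most $Qa^2/3$. Call $x$ \emph{saturated} if $|W(x)|>\gamma-a$. Since $\gamma-a\ge9a\sqrt Q$, Chebyshev's inequality shows that each $x$ is saturated with probability at most $1/243$. By Markov's inequality, with probability at least $0.99$ the saturated points carry at most half of the $P_S$-mass of $\{\varphi_i=1\}$.

Fix such a $W$, and regard
\[
\Cov_S(\psi_i,Y)=\E_S\big[(\psi_i-\E_S\psi_i)\,p\big]
\]
as a function of $\xi_i\in[-a,a]$. Changing $\xi_i$ affects $p$ only on $\{\varphi_i=1\}$, where $\psi_i-\E_S\psi_i=P_S(\psi_i=0)$. On this set $p$ is nondecreasing in $\xi_i$, with slope $1$ at the unsaturated points. The covariance thus increases with slope at least $\frac12P_S(\varphi_i=1)P_S(\psi_i=0)\ge1/40$. It lies in $[-2\alpha,2\alpha]$ only for $\xi_i$ in an interval of length at most $160\alpha$, which has probability at most $0.01$. Hence $S$ fails with probability at least $0.99^2\ge0.98$.
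\end{proof}

\subsection{Isolating the nodes of a tree}

Distinct leaves of an $m$-tree carry distinct points, and we identify each node with the set of points below it. The definition of an $m$-tree says nothing about how the predictors at a node behave outside that node. A subset spread thinly across many levels could therefore be nearly constant for all of them. We remove this possibility by passing to a better tree.

Say that an $m$-tree is \emph{isolating relative to $Z\subseteq\cX$} if, for every node $v$, there are $g,g'\in\cF$ such that $g-g'$ equals $1$ on $v$, and equals $0$ on $Z$ and on the other points of the tree.

\begin{lemma}\label{lem:isolate}
Fix $m\ge1$. For all integers $T,n\ge0$ there is a depth $D(T,n)$ with the following property. If $A$ is the point set of an $m$-tree of depth $D(T,n)$ and $|Z|\le n$, then some $m$-tree of depth $T$ with points in $A$ is isolating relative to $Z$.
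\end{lemma}

\begin{proof}
We induct on $T$. In both the base case and the inductive step, begin by walking down from the root. At a node $u$, examine the restriction of $f_{u,1}$ to $Z$. If this restriction has not occurred earlier in the walk, move to a child on which $f_{u,1}=0$. If it occurred at an earlier node $u'$, move to a child $w$ on which $f_{u,1}=1$ and stop. The walk stops within $2^n+1$ moves, and
\begin{equation}\label{eq:isolate}
f_{u,1}-f_{u',1}=1\text{ on }w,\qquad f_{u,1}-f_{u',1}=0\text{ on }Z .
\end{equation}
For $T=0$, take $D(0,n)=2^n+1$ and choose any point of $w$.

For $T\ge1$, let $M=2^m$. For $j=1,\dots,M$ in increasing order, define
\[
n_j=n+M^T+\sum_{i<j}M^{D_i},\qquad D_j=D(T-1,n_j),
\]
and set $D(T,n)=2^n+2+\max_jD_j$. Truncate the subtree at the $j$th child of $w$ to depth $D_j$, retaining one point below each new leaf. Its point set $A_j$ has size $M^{D_j}$.

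Now process $j=M,\dots,1$ in decreasing order. Apply the inductive hypothesis to $A_j$ and
\[
Z_j=Z\cup A_1\cup\dots\cup A_{j-1}\cup B_{j+1}\cup\dots\cup B_M,
\]
and let $B_j\subseteq A_j$ be the point set of the resulting tree of depth $T-1$. This is allowed because each $B_i$ has $M^{T-1}$ points, so that $|Z_j|\le n_j$. Join these $M$ trees below a root carrying the predictors of $w$. The root has the required pair of predictors by \eqref{eq:isolate}. So does every node of the $j$th subtree, because $Z_j$ contains $Z$ and every $B_i$ with $i\ne j$.
\end{proof}

\subsection{Completing the proof}

There is nothing to prove if $r(\cF)=0$. Otherwise fix an integer $1\le m\le r(\cF)$, and put
\begin{equation}\label{eq:params}
q=20\eta,\qquad Q=(160000\,\alpha)^{-2},\qquad T=\lfloor Q/(2q)\rfloor .
\end{equation}
Then $q\le1$, $\gamma=1/2$, $T\ge1000$ and $T\ge c/(\eta\alpha^2)$.

\textbf{The input distribution.} By Lemma~\ref{lem:isolate}, there is an $m$-tree of depth $T$ which is isolating relative to the empty set. Let $\cC\subseteq\{0,1\}^m$ be a maximal set with pairwise Hamming distances at least $m/4$. The balls of radius $m/4$ around its members cover $\{0,1\}^m$, so Hoeffding's inequality gives $|\cC|\ge e^{m/8}$. At each node, retain only the children indexed by $\cC$. Let $P$ be uniform on the $N=|\cC|^T$ remaining points. From now on we work on this finite set.

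\textbf{The probes.} For each non-root node $v$, include $(\one_v,\one_v)$ with rate $q$. This is a probe because the tree is isolating. For each internal node $v$ and each $i\le m$, include $(\one_vf_{v,i},\,f_{v,i})$ with rate $q/m$. The total rate at any point is at most $2qT\le Q$. Take $b=1/2$ in \eqref{eq:outcome}.

\textbf{Diffuse subsets.} Call a non-null set $S$ \emph{diffuse} if every point has $P_S$-mass less than $0.9$. We claim that the probes fitting a diffuse set have total rate at least $q/5$.

Let $v$ be the deepest node with $P_S(v)\ge0.9$, which is an internal node. If some child $w$ has $P_S(w)\ge0.1$, then $P_S(w)(1-P_S(w))\ge0.09$. So $(\one_w,\one_w)$ fits $S$ and the claim holds.

Otherwise, two independent draws from $P_S$ land in different children of $v$ with probability
\[
\sum_{w\text{ child of }v}P_S(w)\big(P_S(v)-P_S(w)\big)\ge0.9\cdot0.8=0.72 .
\]
Any such pair of points is separated by at least a quarter of the predictors at $v$. Thus the numbers
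\[
\kappa_i=P_S(v\cap\{f_{v,i}=1\})\,P_S(v\cap\{f_{v,i}=0\}),\qquad i=1,\dots,m,
\]
have average at least $0.72/8=0.09$. Each is at most $1/4$, so at least $m/5$ of them are at least $1/20$. The corresponding probes fit $S$, which proves the claim.

By Lemma~\ref{lem:probe}, each diffuse set fails with probability at least
\begin{equation}\label{eq:fail}
0.98\,(1-e^{-q/5})\ge q/6 .
\end{equation}

\textbf{Counting.} A set which is not diffuse has mass at most $1/(0.9N)$. In any partition into at most $0.45N$ subsets, the diffuse subsets therefore carry at least half of the mass. Averaged over $p$, the failing subsets have mass at least $q/12>\eta$. This holds for every such partition, and hence for every random one. For each random partition, some realization of $p$ then gives expected failing mass greater than $\eta$. We conclude that
\[
\ln K_\cF(\alpha,\eta)\ge\ln(0.45N)\ge\frac{mT}{8}-1\ge\frac{mT}{16}\ge\frac{c\,m}{\eta\alpha^2}.
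\]
Take $m=r(\cF)$ if this is finite, and let $m\to\infty$ otherwise. \qed

\section{Proof of Corollary~\ref{cor:natural}}

A regression tree satisfies $f=\int_0^1\one[f>s]\,ds$, and each integrand is a binary-valued tree of the same depth. A set is thus indistinguishable for regression trees exactly when it is indistinguishable for binary-valued trees, and we may work with the latter.

\textbf{Upper bound.} A point acts on the $d+1$ coefficients of a halfspace as a homogeneous linear threshold, so halfspaces have $d^*\le d+1$. Any $m$ trees of depth at most three use at most $7m$ splits. If $n_i$ of these involve coordinate $i$, the trees have at most $\prod_i(1+n_i)\le(1+7m/d)^d$ atoms. For $m=6d$ this is $43^d<2^m$, so $d^*<6d$. Now apply the bound in terms of $d^*$ from Theorem~\ref{thm:main}.

\textbf{Lower bound.} Let $P$ be uniform on $[0,1]^d$, and use the parameters \eqref{eq:params} with $b=1/2$. For each coordinate $i$ and each dyadic interval $J$ with length in $\{2^{-1},\dots,2^{-T}\}$, take $\varphi=\psi=\one[x_i\in J]$ with rate $q/d$. Both classes contain the coordinate thresholds, so these are probes. The total rate at any point is at most $qT\le Q$.

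Say that coordinate $i$ is \emph{spread} in $S$ if one of these intervals has $P_S(x_i\in J)\in[1/3,2/3]$. If at least $d/2$ coordinates are spread, then probes of total rate at least $q/2$ fit $S$, and \eqref{eq:fail} applies.

Suppose instead that more than $d/2$ coordinates are not spread. For each such $i$, start from $[0,1]$ and repeatedly pass to the half with more $P_S$-mass. The mass never enters $[1/3,2/3]$, so we reach an interval $J_i$ of length $2^{-T}$ with $P_S(x_i\in J_i)>2/3$. By Markov's inequality, a draw from $P_S$ satisfies more than half of the conditions $x_i\in J_i$ with probability at least $1/3$. The points satisfying more than $d/4$ of these conditions have volume at most $2^d2^{-Td/4}$. Hence $P(S)\le3\cdot2^{d-Td/4}$.

In a partition into at most $2^{Td/4-d}/6$ subsets, sets of this second kind carry at most half of the mass. As in Appendix~\ref{sec:lower}, the expected failing mass is then at least $q/12>\eta$. Since $T\ge1000$, we obtain $\ln K_\cF(\alpha,\eta)\ge Td/8\ge cd/(\eta\alpha^2)$. \qed

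\section{Proof of Theorem~\ref{thm:every}}

\subsection{Finite Littlestone dimension}

Here $r=0$, so the rank $\rho$ is defined by $1$-trees and is at most some $D<\infty$. Put $\beta=\alpha/2$. Call a set \emph{$\beta$-good} if each $f\in\cF$ is constant on at least a $1-\beta$ share of its mass.

A non-null set which is not $\beta$-good is split by some predictor into two pieces of relative mass greater than $\beta$. One piece has smaller rank than the set, since otherwise their trees could be joined into a deeper one. Passing to that piece at most $D$ times, we find a $\beta$-good subset of relative mass at least $\beta^D$.

Repeatedly remove such a subset from what remains of $\cX$. After at most $\lceil(D+1)\beta^{-D}\ln(1/\beta)\rceil\le\alpha^{-C_\cF}$ removals, the remainder has mass at most $\beta^{D+1}$. Add it to the first subset, which has mass at least $\beta^D$. Every subset $S$ is now $\alpha$-good. If $\Var_S(f)=0$ then $\Cov_S(f,Y)=0$. Otherwise, for every outcome,
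\[
|\Cov_S(f,Y)|=\Var_S(f)\,\big|\E_S[Y\mid f=1]-\E_S[Y\mid f=0]\big|\le\alpha . 
\]
This proves part (a). \qed

\subsection{Infinite Littlestone dimension}

The construction hides order $1/\alpha$ independent copies of the random outcome \eqref{eq:outcome} in a region of mass of order $\alpha$. With $c\alpha^{-4}$ examples, the procedure is essentially blind to any one copy.

\textbf{The instance.} Take $Q=8$, so that $\gamma=80000\sqrt8\,\alpha\le1/8$. Put $\mu=800\alpha$ and $G=\lfloor1/(8\gamma)\rfloor$, and choose $T$ with $2^T\ge150K$. By (F4), we may work on the ordered set $\{0,1,\dots,G2^T\}$ and assume that $\cF$ contains the thresholds $\one[x\ge i]$. Give the point $0$ mass $1-\mu$, and spread mass $\mu$ uniformly over the other points. Divide those points into $G$ consecutive blocks of size $2^T$.

For every dyadic interval $v$ in a block, including the block itself, take the probe $(\one_v,\one_v)$. If $v$ occupies a fraction $2^{-t}$ of its block, give this probe rate $\min(1,64\cdot2^{-t})$. The total rate at any point is at most $8$. Draw $p$ from \eqref{eq:outcome}, with $b(0)=0$ and $b=1/4+3\gamma j$ on block $j\in\{1,\dots,G\}$. Then $p(0)=0$, and $p\in[1/4,3/4]$ elsewhere. The restrictions of $p$ to different blocks are independent. Every value of $p$ in a later block exceeds every value in an earlier block by at least $\gamma$.

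\textbf{The shape of a successful partition.} Call a dyadic interval $v$ a \emph{pivot} of $S$ if $P_S(v)\in[1/3,2/3]$. In that case its probe fits $S$. For a given partition, let $w_j$ be the fraction of block $j$ covered by pivots of its subsets. We claim that every $\alpha$-multicalibrated partition into at most $K$ subsets has $w_j\ge1/10$ for at least $G/5$ blocks.

First consider the subset $S_0$ containing $0$, and let $z=P_{S_0}(X\ne0)\le\mu\le1/2$. The threshold $\one[x\ge1]$ has covariance at least $z(1-z)/4\ge z/8$ with $Y$ on $S_0$. Hence $P(S_0\setminus\{0\})\le z\le8\alpha=\mu/100$.

Next consider the other subsets in which a single point has conditional mass greater than $2/3$. Their total mass is at most $\frac32K\mu/(G2^T)\le\mu/100$.

The remaining subsets have total mass at least $0.98\mu$. Let $S$ be a non-null one. If every block had $P_S$-mass less than $1/3$, some threshold between blocks would have mean in $[1/3,2/3]$ on $S$. Its covariance with $Y$ would be at least $2\gamma/9>\alpha$. So some block has $P_S$-mass at least $1/3$. Starting from that block, pass to the heavier half while the mass exceeds $2/3$. This ends at a pivot, which contains at least a third of the mass of $S$.

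The subsets are disjoint, so pivots cover mass at least $0.98\mu/3$. Thus the $w_j$ have average greater than $0.3$. Since each is at most $1$, the claim follows.

Let $E_j$ be the event that the output of the procedure is $\alpha$-multicalibrated for $p$ and has $w_j\ge1/10$. Taking probabilities over $p$, the sample and the procedure, the claim gives
\begin{equation}\label{eq:blocks}
\Pr(\text{the output is $\alpha$-multicalibrated})\le\frac5G\sum_{j=1}^G\Pr(E_j).
\end{equation}

\textbf{Hiding one block.} Fix $j$. In a modified experiment, generate the training labels in block $j$ with mean $b$ instead of $p$, but continue to evaluate the output against $p$. The divergence between Bernoulli distributions with means $p$ and $b$ is at most $(p-b)^2/(b(1-b))$. For every fixed $p$, the Kullback--Leibler divergence between the two distributions of the sample is therefore at most
\[
n\cdot\frac\mu G\cdot\frac{16\gamma^2}{3}\le Cn\alpha^4 .
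\]
If $n\le c\alpha^{-4}$ for a small enough absolute constant $c$, Pinsker's inequality shows that $\Pr(E_j)$ differs by at most $0.01$ between the two experiments.

In the modified experiment, condition on the output partition and on $p$ outside block $j$. The coefficients in block $j$ still have their original distribution. Suppose $w_j\ge1/10$. Then either some pivot in this block has rate $1$, or the pivots in this block have total rate at least $6.4$. Apply Lemma~\ref{lem:probe} to the probes of block $j$, absorbing the other blocks into the fixed function $b$. It shows that no subset fails with probability at most $1-0.98(1-e^{-6.4})<0.03$.

Hence $\Pr(E_j)\le0.04$ in the original experiment. By \eqref{eq:blocks}, the procedure succeeds with probability at most $1/5$ on average over $p$, and so also for some fixed $p$. This proves part (b). \qed

\section{Proof of Lemma~\ref{lem:audit}}

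Suppose that $S$ is $\alpha$-indistinguishable and that $f$ explains the expert on $S$. Because $f$ is binary and $\hat Y\in[0,1]$, we can write $\E_S[\hat Y\mid f]=\lambda_0+\lambda_1f$ with $|\lambda_1|\le1$. Conditional independence gives $\E_S[\hat Y\mid f,Y]=\lambda_0+\lambda_1f$, and so
\[
|\Cov_S(Y,\hat Y)|=|\lambda_1|\,|\Cov_S(Y,f)|\le\alpha .
\]
Conversely, the expert $\hat Y=f(X)$ is explained on $S$ for each $f\in\cF$. The covariance bound for these experts is exactly the definition of $\alpha$-indistinguishability. \qed

\end{document}
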